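# Entangled Quasi-Perfect Codes of Constant Weight for the Amplitude Damping Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether entanglement can produce perfect and quasi-perfect codes for memoryless noise at parameters where no classical code has this property. We show that it can, for $n$ qubits that carry exactly $k$ excitations and undergo independent amplitude damping. For fixed $k$ and sufficiently large $n$, the largest code of such states that corrects $k-t$ decays has exactly $\lfloor\binom nt/\binom kt\rfloor$ codewords. Thus, of the $t$ divisibility conditions for a Steiner system, only the first remains. For the same $n$, quasi-perfect codes exist at every cardinality. They attain the meta-converse of the symmetric channel whose inputs are the weight-$k$ states with classical output spectrum. An explicit code of length 54 and weight 3 corrects one decay with 477 codewords, while separable states of that weight allow at most 468.

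## I. Introduction

The smallest error probability at a given blocklength and cardinality is known for very few channels. Most known cases arise from a code that meets a converse bound with equality. For symmetric classical channels, the meta-converse [1] is met by the generalized perfect and quasi-perfect codes of [2]. Arithmetic makes these codes scarce. For instance, a code of length $n$ and weight $k$ that perfectly corrects the loss of $k-t$ ones is a Steiner system $S(t,k,n)$, and it can exist only if
$$\binom{k-i}{t-i}\ \Big|\ \binom{n-i}{t-i},\qquad i=0,\dots,t-1. \tag{1}$$
These conditions are sufficient for large $n$ [3], [4]. When one of them fails with $i\ge1$, the size of a code is limited by the Johnson bound [5].

Blasco Coll, Vazquez-Vilar and Fonollosa [6] introduced quasi-perfect codes for classical-quantum channels and related them to the quantum meta-converse [7]. Their examples, the Bell codes, consist of entangled states. However, the noise they consider acts on all qubits jointly, and computational-basis strings, repeated if necessary, give the same error probability. This raises a question: under memoryless noise, can a quasi-perfect code owe its existence to entanglement?

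Quantum codewords are known to help in some short codes. Bennett, Fuchs and Smolin [8] found entangled pairs of codewords that outperform product ones over two uses of certain channels. Wilde [9] found a product-state code that outperforms every classical code on an erasure channel.

Quantum theory is also known to evade combinatorial obstructions. Kochen–Specker sets improve zero-error communication when sender and receiver share entanglement [10]. Complete graphs of odd order at least seven have perfect matchings in the sense of nonlocal games [11]. Euler's problem of the 36 officers has an entangled solution [12]. We know of no earlier result that removes the conditions (1).

In this work we remove all of them except $i=0$, for fixed $k$ and large $n$, with no entanglement shared between sender and receiver. The idea is to spread one excitation of a codeword over several qubits, with amplitudes taken from a Kochen–Specker set. This gives finite building blocks with no degree obstructions, which we assemble using the decomposition theorem of Glock, Kühn, Lo and Osthus [4].

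Section II describes the channel and the converse bounds. Section III constructs the building blocks, and Section IV proves the existence theorem. Section V gives the 54-qubit code and an extension to fermions. Section VI discusses the scope of the results.

### A. Notation

We write $\binom Xs$ for the family of $s$-subsets of $X$. For $S\subseteq[n]$, the *string* $|S\rangle$ is the basis state with ones exactly on $S$. The strings of weight $s$ span a space $\mathcal H_s$ with projector $I_s$. The operator $\sigma_u=|0\rangle\langle1|$ acts on qubit $u$, and $\sigma_U=\prod_{u\in U}\sigma_u$. The entrywise product of vectors is denoted by $\circ$.

A *$t$-graph* is a family of $t$-sets, called edges. A *clique* is a $t$-graph $\binom Kt$ with $|K|=k$. The *degree* of a set is the number of edges that contain it, and an *$i$-degree* is the degree of an $i$-set.

## II. Constant-Weight Codes for Amplitude Damping

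### A. Channel Model

Fix $1\le k\le n$ and $0<\gamma<1$. Each qubit passes through the channel with Kraus operators $|0\rangle\langle0|+\sqrt{1-\gamma}\,|1\rangle\langle1|$ and $\sqrt\gamma\,|0\rangle\langle1|$. A state $\rho$ supported on $\mathcal H_k$ produces the output
$$W_\rho=\sum_{s=0}^k w_sB_s(\rho),\qquad w_s\triangleq(1-\gamma)^s\gamma^{k-s},\qquad B_s(\rho)\triangleq\sum_{|U|=k-s}\sigma_U\rho\,\sigma_U^\dagger. \tag{2}$$
The operator $B_s(\rho)$ is supported on $\mathcal H_s$ and has trace $\binom ks$. We refer to $s$ as the *level*.

For a string, each $B_s$ is a projector. Let $\mathcal X$ be the set of all pure states in $\mathcal H_k$ with this property. Their outputs have, level by level, the same spectrum as the output of a string. Hence the channel $\psi\mapsto W_\psi$, $\psi\in\mathcal X$, is symmetric in the sense of [6, Def. 1] with respect to any state that is a combination of the projectors $I_s$.

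**Definition 1.** A *word* is a state
$$|v,e\rangle\triangleq\sum_{u\in H}v_u\,|e\cup\{u\}\rangle,$$
where $e$ and $H$ are disjoint sets of qubits, $|e|=k-1$, and $v\in\mathbb C^H$ is a unit vector.

Strings are the words with $|H|=1$. Using the same notation for smaller sets in place of $e$, and separating the terms of (2) according to whether $U$ meets $H$, we obtain
$$B_s\bigl(|v,e\rangle\bigr)=\sum_{f\in\binom e{s-1}}|v,f\rangle\langle v,f|+\sum_{g\in\binom es}|g\rangle\langle g|. \tag{3}$$
This is a projector, so every word belongs to $\mathcal X$.

**Definition 2.** A code $\{\rho_1,\dots,\rho_M\}$ *packs* level $s$ if the operators $B_s(\rho_m)$ have mutually orthogonal ranges. It *covers* level $s$ if there is a POVM $\{\Pi_m\}$ on $\mathcal H_s$ with each $\Pi_m$ supported on the range of $B_s(\rho_m)$. By convention, every code packs level $k+1$.

**Lemma 1.** *A code that packs a level packs all higher levels. A code that covers a level covers all lower levels.*

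*Proof:* Each $\sigma_u$ maps the range of $B_s(\rho)$ into that of $B_{s-1}(\rho)$. For $x,y\in\mathcal H_s$ we have $s\langle x,y\rangle=\sum_u\langle\sigma_ux,\sigma_uy\rangle$, which gives the first claim. Since $\sum_u\sigma_uI_s\sigma_u^\dagger=(n-s+1)I_{s-1}$, the operators $(n-s+1)^{-1}\sum_u\sigma_u\Pi_m\sigma_u^\dagger$ form the POVM needed for the second. ∎

Packing level $t$ therefore means that the message is recovered with certainty after at most $k-t$ decays. We then say that the code *corrects $k-t$ decays*.

### B. Converse Bounds

Let $P_e(\mathcal C)$ be the minimum error probability of a code $\mathcal C$ with equiprobable messages. Define
$$V_s\triangleq\binom ns\Big/\binom ks,\qquad \epsilon_M\triangleq\sum_{s=0}^kw_s\max\left\{0,\ \binom ks-\frac1M\binom ns\right\}, \tag{4}$$
and note that $1=V_0\le V_1\le\dots\le V_k=\binom nk$.

**Theorem 1 (Error probability).** *Every code $\mathcal C$ of $M$ states from $\mathcal X$ satisfies $P_e(\mathcal C)\ge\epsilon_M$. If $\mathcal C$ packs level $t$ and covers level $t-1$ for some $1\le t\le k+1$, then it is quasi-perfect, it attains the meta-converse, and $P_e(\mathcal C)=\epsilon_M$.*

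*Proof:* The outputs (2) are block diagonal, so
$$P_e(\mathcal C)=\sum_sw_s\left(\binom ks-\frac{S_s}M\right),\qquad S_s\triangleq\max_{\{\Pi_m\}}\sum_m\operatorname{Tr}\bigl(B_s(\psi_m)\Pi_m\bigr), \tag{5}$$
where the maximum is over POVMs on $\mathcal H_s$. We have $S_s\le M\binom ks$, with equality when $\mathcal C$ packs level $s$. Since $B_s(\psi_m)$ is a projector, we also have $S_s\le\binom ns$, with equality when $\mathcal C$ covers level $s$. This proves the bound and, by Lemma 1, the case of equality.

Define a scalar $\tau$ and a state $\mu$ by $\tau\mu=\sum_{s<t}w_sI_s$. The projectors onto the positive and the non-negative eigenspaces of $W_\psi-\tau\mu$ are, respectively,
$$\sum_{s\ge t}B_s(\psi)\qquad\text{and}\qquad\sum_{s<t}B_s(\psi)+\sum_{s\ge t}I_s.$$
Over the codewords, the former are orthogonal and the latter sum to at least the identity. This is the definition of a quasi-perfect code [6, Def. 2].

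Finally, $\operatorname{Tr}(W_\psi T)\le\sum_{s\ge t}w_s\binom ks+\tau\operatorname{Tr}(\mu T)$ for all $\psi\in\mathcal X$ and $0\le T\le I$. Average over any input distribution, with tests whose mean value of $\operatorname{Tr}(\mu T)$ is at most $1/M$. As $V_{t-1}\le M\le V_t$, the right-hand side is at most $1-\epsilon_M$. So the meta-converse [6, Th. 2] is at least $\epsilon_M$, and $\mathcal C$ attains it. ∎

The next bound is not restricted to $\mathcal X$.

**Theorem 2 (Volume bound).** *A code of arbitrary states supported on $\mathcal H_k$ that corrects $k-t$ decays has $M\le V_t$.*

*Proof:* It suffices to show that $B_t(\psi)$ has rank at least $\binom kt$ for every unit vector $\psi\in\mathcal H_k$. Order sets $S$ by the value of $\sum_{u\in S}2^u$, and let $K$ be the largest set with nonzero amplitude in $\psi$. For $g\in\binom Kt$, the largest set with nonzero amplitude in $\sigma_{K\setminus g}\psi$ is $g$. These $\binom kt$ vectors are therefore independent, and they lie in the range of $B_t(\psi)$. ∎

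### C. Separable Codes

Without entanglement, Johnson's counting argument applies.

**Proposition 1.** *Let $2\le t<k$, suppose that $k-t+1$ does not divide $n-t+1$, and let*
$$V_t-\frac{\binom n{t-1}}{t\binom kt}<M\le V_t. \tag{6}$$
*Then no code of $M$ fully separable states supported on $\mathcal H_k$ corrects $k-t$ decays, and every such code has $P_e\ge\epsilon_M+w_t/M$.*

*Proof:* A pure product state of definite weight is a string, so the codewords are mixtures of strings. For a fixed decoder the error probability is linear in each codeword, and it suffices to consider strings.

For strings, $S_t$ in (5) is the number of $t$-sets contained in some codeword. Suppose that $S_t=M\binom kt$, so that no $t$-set lies in two codewords. A $(t-1)$-set lies in $n-t+1$ sets of size $t$, and each codeword containing it accounts for $k-t+1$ of them. At least one is left over. Hence $S_t\le\binom nt-\binom n{t-1}/t$, which contradicts (6). Thus $S_t\le M\binom kt-1$, and (5) gives the result. ∎

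## III. Tilings from Kochen–Specker Sets

**Definition 3.** A family of words *tiles* a $t$-graph $G$ if
$$\sum_mB_t(\psi_m)=\sum_{g\in G}|g\rangle\langle g|.$$

Projectors whose sum is a projector are orthogonal. A tiling therefore packs level $t$ and has $|G|/\binom kt$ words. A string tiles a clique, and an edge-disjoint union of tiled $t$-graphs is tiled.

*Example 1:* Let $\omega=e^{2\pi\mathrm i/3}$, and let $r_1,\dots,r_6$ be the rows of the matrix $(\omega^{E_{ab}})$, where
$$E=\begin{bmatrix}0&0&0&0&0&0\\0&0&1&2&2&1\\0&1&0&1&2&2\\0&2&1&0&1&2\\0&2&2&1&0&1\\0&1&2&2&1&0\end{bmatrix}. \tag{7}$$
These rows are orthogonal. Label the pairs of $X=\{1,\dots,6,\infty\}$ by
$$v_{ab}=\frac{r_a\circ r_b}{\sqrt6},\qquad v_{a\infty}=\frac{r_a\circ r_a}{\sqrt6}=\frac{\overline{r_a}}{\sqrt6}.$$
The six labels at each point of $X$ form an orthonormal basis. This is the seven-context Kochen–Specker set of [13], in the form given in [14].

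Take $k=3$, regard $X$ as seven qubits, and let $H$ be six further qubits. By (3), the 21 words $|v_{xy},\{x,y\}\rangle$ tile the graph of all pairs in $H\cup X$ that are not inside $H$. The points of $H$ have degree 7, whereas a graph tiled by strings of weight 3 has only even degrees.

The rest of this section extends the example to all $k$ and $t$.

### A. Lists of Bases

**Lemma 2.** *For every integer $\lambda\ge1$ there are two finite lists of orthonormal bases, each in some space $\mathbb C^h$, whose lengths are coprime and in each of which every vector occurs a multiple of $\lambda$ times.*

*Proof:* Consider an $h\times h$ matrix of $\ell$-th roots of unity with orthogonal rows $r_a$. For each vector $z$ of $\ell$-th roots of unity, list the basis $\{z\circ r_a/\sqrt h\}_{a=1}^h$. There are $\ell^h$ bases, and each vector that occurs does so exactly $h$ times, once for each $a$.

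For the first list, let $\ell=2$. By Dirichlet's theorem there is a prime $q\equiv-1\pmod{4\lambda}$, and Paley's construction [15] gives a Hadamard matrix of order $h=q+1$. The length of this list is a power of two.

For the second, write $\lambda=2^b\lambda'$ with $\lambda'$ odd. Let $\ell=3$, use the $(b+1)$-th Kronecker power of the matrix in Example 1, and repeat the resulting list $\lambda'$ times. The multiplicities equal $6^{b+1}\lambda'$ and the length is odd. ∎

Related counting arguments have been used to rule out group-valued measures on subspaces [16] and colorings of orthogonality graphs [17].

### B. Lifting

We first allow edges to be used repeatedly, and then remove the repetitions. The method adapts the block-spreading technique of Wilson and Blanchard (see [18]).

A *template* at level $t\ge2$ consists of the following data:

- A finite set $Z$ with a distinguished point $*$.
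- A finite list of $k$-sets $K_j\subseteq Z$, each containing $*$ and carrying a unit vector $v_j\in\mathbb C^h$. Repetitions are allowed.
- For each $g\in\binom Zt$, a partition of $\{j:g\subseteq K_j\}$ into $c(g)$ *classes*. If $*\in g$, the vectors of each class form an orthonormal basis. Otherwise the classes are singletons.

**Lemma 3 (Lifting).** *Given a template and a sufficiently large prime $p$, there is a tiled $t$-graph with the following properties.*

1. *Its qubits are of two kinds, shared and plain. In every word, $H$ consists of shared qubits and $e$ of plain ones. Every edge has at most one shared qubit.*
2. *Every $v_j$ is the vector of some word.*
3. *For every $i$-set $J\subseteq Z$ with $*\in J$ and $1\le i<t$, some $i$-set of qubits has degree $\sum_{g\supseteq J}c(g)$ times a power of $p$.*

*Proof:* Let $p$ exceed $\binom kt$ and every $c(g)$. Number the classes at each $g$ by distinct elements of $\mathbb F_p$, and let $a(j,g)$ be the number of the class of $j$. Let $A$ be the space of functions $\binom Zt\to\mathbb F_p$, and let $L=\dim A$. Define the affine hyperplanes
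$$P(g,a)\triangleq\Bigl\{z\in A^g:\sum_{y\in g}z_y(g)=a\Bigr\}.$$
They have dimension $tL-1$ and, for fixed $g$, are pairwise disjoint.

Let $Q_j$ be the affine space of all $z\in A^{K_j}$ such that $z|_g\in P(g,a(j,g))$ for every $g\in\binom{K_j}t$. Each restriction map $Q_j\to P(g,a(j,g))$ is onto. Indeed, the equations for different $t$-sets involve disjoint coordinates, and the equation for $g'\ne g$ can be solved using $z_y(g')$ with $y\in g'\setminus g$.

The linear parts of these $\binom kt$ maps thus have kernels of the same codimension $tL-1$. A vector space over $\mathbb F_p$ is not a union of fewer than $p$ proper subspaces, so a common complement of the kernels can be built one vector at a time. Translating it gives an affine subspace $C_j\subseteq Q_j$ for which
$$C_j\to P(g,a(j,g)),\quad z\mapsto z|_g,\quad\text{is a bijection for every }g\in\tbinom{K_j}t. \tag{8}$$

Take a plain qubit $(y,x)$ for each $y\in Z\setminus\{*\}$ and $x\in A$, and a set $H_x$ of $h$ shared qubits for each $x\in A$. For every $j$ and $z\in C_j$, take the word with
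$$H=H_{z_*},\qquad v=v_j,\qquad e=\{(y,z_y):y\in K_j\setminus\{*\}\}.$$

We sum (3) at level $t$ over these words. The terms are indexed by triples $(j,z,g)$ with $g\in\binom{K_j}t$, and we group them by $g$ and $x=z|_g$. By (8), if $x\in P(g,a)$, the group has exactly one term for each $j$ in class $a$. Let $f=\{(y,x_y):y\in g\setminus\{*\}\}$. If $*\notin g$, the group contributes $|f\rangle\langle f|$. If $*\in g$, it contributes
$$\sum_{j\text{ in class }a}|v_j,f\rangle\langle v_j,f|=\sum_{u\in H_{x_*}}|f\cup\{u\}\rangle\langle f\cup\{u\}|. \tag{9}$$
Different groups give different edges. Hence the words tile a $t$-graph, and properties 1 and 2 hold.

For property 3, take one qubit of $H_0$ and the qubits $(y,0)$ with $y\in J\setminus\{*\}$. Each class at each $g\supseteq J$ gives $p^{(t-i)L-1}$ edges containing this set. ∎

### C. Tilings with Coprime Degrees

Call a nonempty $s$-graph *primitive* if, for each $1\le i<s$, its $i$-degrees have greatest common divisor 1.

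**Lemma 4.** *For every $1\le s\le k$ there is a primitive $s$-graph $F_s$ tiled by a family of words $\mathcal A$. If $s<k$, it can be chosen together with an $(s+1)$-graph $T_s$ on the same qubits such that*

1. *$T_s$ is tiled by a family $\mathcal B\supseteq\mathcal A$, and*
2. *every $s$-subset of an edge of $T_s$ is an edge of $F_s$.*

*Proof:* A single string suffices for $s=1$ and $s=k$. Let $2\le s<k$.

*1) Coprime degrees:* Let $Y$ have $(k!)^2+s-1$ points and let $Z=Y\cup\{*\}$. Each $(s-1)$-subset of $Y$ lies in $\lambda=\binom{(k!)^2}{k-s}$ members of $\binom Y{k-1}$. Take one of the lists of Lemma 2, of length $N$, in which the vector $v$ occurs $m_v$ times. For every $e\in\binom Y{k-1}$ and every $v$, include $m_v/\lambda$ copies of $e\cup\{*\}$ carrying $v$.

Among the sets containing a given $s$-set $g\ni*$, the vector $v$ then occurs $m_v$ times. These sets can be partitioned according to the $N$ bases, so we have a template at level $s$ with $c(g)=N$ whenever $*\in g$. Lift it with a prime $p>k$. For each $1\le i<s$, some $i$-degree equals a power of $p$ times
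$$N\binom{(k!)^2+s-i}{s-i}=N\prod_{a=1}^{s-i}\left(1+\frac{(k!)^2}a\right)\equiv N\pmod{k!}.$$

Let $F$ be the vertex-disjoint union of the lifts for the two lists, with tiling $\mathcal A_0$. The two values of $N$ are coprime. Hence, for each $1\le i<s$, no prime at most $k$ divides all $i$-degrees of $F$.

*2) Completion at level $s+1$:* For a word $\psi=|v,e\rangle\in\mathcal A_0$, let $D_\psi$ be the family of $(s+1)$-subsets of $H\cup e$ with at most one point in $H$. These families are pairwise disjoint. Indeed, a common member of $D_\psi$ and $D_{\psi'}$ would contain a set $f$ of $s$ plain qubits. By (3), $|f\rangle$ would lie in the ranges of both $B_s(\psi)$ and $B_s(\psi')$, which are orthogonal.

For each $\psi$, consider the template at level $s+1$ with $|Z|=k$ that consists of $|H|$ copies of $Z$, carrying an orthonormal basis that includes $v$. Its lift has a word with vector $v$. Identify that word with $\psi$, and use new qubits for the rest of the lift. Every edge of this lift either contains one of its new qubits or belongs to $D_\psi$. The lifts for different $\psi$ are therefore edge-disjoint. Their union $T$ is tiled by a family $\mathcal B_0\supseteq\mathcal A_0$.

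*3) Adding strings:* For each $s$-set $f\notin F$ contained in an edge of $T$, form a $k$-set from $f$ and $k-s$ new qubits. Form one further $k$-set entirely from new qubits. Add these strings to both $\mathcal A_0$ and $\mathcal B_0$, and add their cliques to $F$ and $T$. Call the results $\mathcal A$, $\mathcal B$, $F_s$ and $T_s$.

Apart from the sets $f$ themselves, every added edge contains a qubit private to its clique. So no edge is repeated, $\mathcal A$ tiles $F_s$, and both properties hold.

Suppose that a prime divides all $i$-degrees of $F_s$, where $1\le i<s$. Because of the isolated clique, it divides $\binom{k-i}{s-i}$, and so it is at most $k$. Each added clique changes $i$-degrees by multiples of $\binom{k-i}{s-i}$, so the prime divides all $i$-degrees of $F$. This contradicts step 1. ∎

## IV. Quasi-Perfect Codes of Every Cardinality

Call a $t$-graph on $[n]$ *$\Delta$-full* if every $(t-1)$-set lies in at most $\Delta$ non-edges. We use the following special case of the decomposition theorem for typical hypergraphs. It is trivial when $t=1$ or $F$ is a single edge.

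**Lemma 5 ([4, Th. 1.1]).** *Let $F$ be a nonempty $t$-graph, and let $d_i$ be the greatest common divisor of its $i$-degrees, so that $d_0=|F|$. For every $\Delta$ and all sufficiently large $n$, the following holds. If $G$ is a $\Delta$-full $t$-graph on $[n]$ whose $i$-degrees are divisible by $d_i$ for $0\le i<t$, then $G$ is an edge-disjoint union of copies of $F$.*

**Lemma 6.** *Fix $1\le t\le k$ and $\Delta$. For sufficiently large $n$, every $\Delta$-full $t$-graph $G$ on $[n]$ with $\binom kt$ dividing $|G|$ is an edge-disjoint union of cliques and copies of $F_t$.*

*Proof:* Write $|F_t|=b\binom kt$. For large $n$ we can greedily choose $b$ vertex-disjoint cliques in $G$. Remove enough of them to make the number of edges divisible by $|F_t|$. The remainder is $(\Delta+k)$-full. Since $F_t$ is primitive, Lemma 5 applies. ∎

**Theorem 3 (Existence of quasi-perfect codes).** *For every $k$ there is an $n_0(k)$ such that the following holds for all $n\ge n_0(k)$ and $1\le t\le k+1$, with $V_{k+1}\triangleq\infty$. For every integer $M$ with $V_{t-1}\le M\le V_t$, there is a code of $M$ words that packs level $t$ and covers level $t-1$.*

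*Consequently, for every $M\ge1$ there is a code that is quasi-perfect for all $0<\gamma<1$, and the smallest error probability of $M$ states from $\mathcal X$ is exactly $\epsilon_M$.*

*Proof:* For $t=1$, take $M$ strings with disjoint supports. For $t=k+1$, take all strings of weight $k$, with repetitions. Now let $2\le t\le k$ and $s=t-1$.

We construct a code $\mathcal C_1$ of $\lceil V_s\rceil$ words that covers level $s$, and a code $\mathcal C_2\supseteq\mathcal C_1$ of $\lfloor V_t\rfloor$ words that packs level $t$. Every code between them has both properties, which proves the first claim. The second then follows from Theorem 1.

*1) Covering level $s$:* Let $r$ be the remainder of $\binom ns$ modulo $\binom ks$. If $r=0$, let $G=\binom{[n]}s$ and ignore the sets $K_0$ and $K_f$ below.

If $r>0$, fix a $k$-set $K_0$ and a family $R$ of $r$ of its $s$-subsets. For every other $s$-subset $f$ of $K_0$, choose a $k$-set $K_f$ with $K_f\cap K_0=f$, so that the sets $K_f\setminus K_0$ are disjoint. Obtain $G$ from $\binom{[n]}s$ by deleting $R$ and the cliques $\binom{K_f}s$, all of which are mutually edge-disjoint.

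Lemma 6 decomposes $G$ into cliques and copies of $F_s$. We call these, together with the cliques $\binom{K_f}s$, the *pieces*. Their tilings have $\lfloor V_s\rfloor$ words in total. Let $\mathcal C_1$ consist of these words and, if $r>0$, the string $|K_0\rangle$. Assign $\sum_{f\in R}|f\rangle\langle f|$ to $|K_0\rangle$ and $B_s(\psi)$ to every other word $\psi$. This POVM shows that $\mathcal C_1$ covers level $s$.

*2) Passing to level $t$:* To each copy of $F_s$ associate the corresponding copy of $T_s$, and to each clique $\binom Ks$ among the pieces associate $\binom Kt$. All $s$-subsets of an associated edge lie in its piece. Since the pieces are edge-disjoint, so are the associated $t$-graphs.

They are also disjoint from $\binom{K_0}t$. Indeed, a $t$-subset of $K_0$ has at least two $s$-subsets, while no piece contains more than one $s$-subset of $K_0$.

The union $D$ of all these $t$-graphs, including $\binom{K_0}t$, is thus tiled by a family containing $\mathcal C_1$. Each $s$-set lies in at most one piece, so its degree in $D$ is at most $|T_s|+2k$. This bound does not depend on $n$.

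*3) Packing level $t$:* Delete fewer than $\binom kt$ edges from $\binom{[n]}t\setminus D$ so that the number of remaining edges is divisible by $\binom kt$. By Lemma 6 the remainder is tiled. Together with the tiling of $D$, this gives a code $\mathcal C_2\supseteq\mathcal C_1$ that tiles all but fewer than $\binom kt$ of the $t$-sets. It has $\lfloor V_t\rfloor$ words. ∎

Theorems 2 and 3 and Proposition 1 give the following answer to our question.

**Corollary 1.** *Let $n\ge n_0(k)$ and $1\le t\le k$.*

1. *Among all codes of states supported on $\mathcal H_k$, the largest that corrects $k-t$ decays has exactly $\lfloor\binom nt/\binom kt\rfloor$ codewords.*
2. *The complete $t$-graph on $[n]$ is tiled by words if and only if $\binom kt$ divides $\binom nt$.*
3. *Under the hypotheses of Proposition 1, as $\gamma\to0$ with the other parameters fixed, an entangled quasi-perfect code has error probability $O(\gamma^{k-t+1})$. Every fully separable code of the same length, weight and cardinality has error probability $\Omega(\gamma^{k-t})$.*

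The tilings in item 2 are perfect codes for the channel in which exactly $k-t$ excitations decay. For $k=3$ and $t=2$ they exist for all large $n\equiv0,1\pmod3$, whereas Steiner triple systems require $n\equiv1,3\pmod6$.

## V. An Explicit Code and Fermionic Channels

### A. A 54-qubit code

Label 54 qubits by $i_g$, with $i\in\{1,\dots,6\}$ and $g\in\mathbb Z_9$, and let $\mathbb Z_9$ act by translating subscripts. The code has three parts.

The first consists of the nine translates of the 21 words of Example 1, with
$$H=\{1_0,2_0,3_0,4_0,5_0,6_0\},\qquad X=\{1_1,2_1,3_1,4_1,4_4,5_4,6_4\}.$$

The second consists of the nine translates of each of the following 31 strings:
$$\begin{array}{llllll}
4_04_23_4&4_01_22_4&4_02_21_4&4_01_31_7&4_02_32_7&4_03_33_7\\
4_05_15_2&4_06_16_2&4_05_66_7&4_06_65_7&5_01_02_3&5_02_41_7\\
5_03_82_2&5_01_23_4&5_03_21_4&5_02_81_3&5_01_83_3&6_01_03_3\\
6_03_41_7&6_02_82_2&6_01_21_4&6_03_22_4&6_03_81_3&6_01_82_3\\
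2_05_05_2&2_06_06_2&3_05_06_2&3_06_05_2&5_06_36_6&2_03_23_4\\
2_02_23_5
\end{array}$$

The third consists of the three distinct translates of $i_0i_3i_6$, for $i=1,3,5$.

**Proposition 2.** *These $189+279+9=477$ words tile the complete graph on 54 points. The code corrects one decay, is quasi-perfect, and has*
$$P_e=\Bigl(3-\frac{54}{477}\Bigr)(1-\gamma)\gamma^2+\frac{476}{477}\gamma^3.$$
*A fully separable code of length 54 and weight 3 that corrects one decay has at most 468 codewords.*

*Proof:* Write $(\delta;i,j)$ for the orbit of the pair $\{i_0,j_\delta\}$. There are 159 orbits: 15 with $\delta=0$ and $i<j$, and 36 for each $\delta=1,\dots,4$. The first part tiles 63 distinct orbits. The remaining 96 are as follows.

| $\delta$ | Remaining pairs $(i,j)$ | Number |
|---|---|---|
| 0 | $i\le3$ and $j\ge5$ | 6 |
| 1 | $j\ge5$ | 12 |
| 2 | all | 36 |
| 3 | $j\le3$, or both $i\ge5$ and $j\ge4$ | 24 |
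| 4 | $j\le3$ | 18 |

The third part tiles $(3;i,i)$ for $i=1,3,5$. By inspection, the 93 pairs in the 31 listed strings represent each of the other orbits once. The code therefore packs and covers level 2, and Lemma 1 and Theorem 1 apply.

For the last claim it suffices to consider strings. Each point lies in at most 26 edge-disjoint triples, so $M\le54\cdot26/3=468$. ∎

### B. Extension to fermionic modes

Consider $k$ fermions in $n$ modes, each particle being lost independently with probability $\gamma$. The output is given by (2), with annihilation operators $a_u$ in place of $\sigma_u$. Here the exclusion principle extends the converse to arbitrary inputs in some cases.

**Proposition 3.** *Let $n\ge n_0(k)$. For every $M$, the smallest error probability of $M$ Slater determinants is $\epsilon_M$. If $k\le3$ or $M\le V_2$, this is also the smallest error probability of $M$ arbitrary $k$-particle states.*

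*Proof:* Interpret $|v,e\rangle$ as the Slater determinant $a^\dagger(v)\prod_{u\in e}a_u^\dagger|0\rangle$. Equations (3) and (9) and the identities in Lemma 1 remain valid, so Theorem 3 holds for these states. A unitary change of modes maps any Slater determinant to a string and commutes with the channel. Hence all its operators $B_s$ are projectors, and Theorem 1 gives the first claim.

The converse in Theorem 1 needs only $B_s\le I_s$, and only at levels with $V_s<M$. For an arbitrary unit vector $\psi$, this inequality is immediate at $s=0$ and $s=k$. For a unit one-particle vector $\phi$,
$$\langle\phi|B_1(\psi)|\phi\rangle=\|a(\phi)\psi\|^2\le1,$$
which settles $s=1$. The same inequality bounds the Gram matrix of the vectors $a_u\psi$ by the identity, and this matrix has the same nonzero spectrum as $B_{k-1}(\psi)$. The levels $0,1,k-1,k$ include all those needed when $k\le3$ or $M\le V_2$. Mixed states follow by linearity. ∎

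## VI. Discussion

For constant-weight codes under amplitude damping, entanglement removes the local counting obstructions to perfect packing. At fixed weight and large length, the volume bound is attained up to rounding, and quasi-perfect codes exist at every cardinality. It suffices to delocalize one excitation per codeword.

The results have three limitations. First, all comparisons are between codes of the same weight. Second, we give no estimate of $n_0(k)$, and we do not know whether 54 is the smallest even length of a perfect code of weight 3 that corrects one decay. Third, for qubits, the maximum cardinality in Corollary 1 is established among all weight-$k$ states, but the minimum error probability is established only within $\mathcal X$. Other states, such as Dicke states, can have eigenvalues of $B_s$ larger than one, and their best error probability is not determined here.
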